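# Computing the Wasserstein Independence Statistic Requires a Convex Program of Cubic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein independence statistic of $n$ observations is the value of a transportation problem with $n^3$ variables, although it depends on only $n(n-1)$ distances. We ask whether a smaller convex program can compute it, and we show that the answer is no, even for data in the Euclidean plane. If a program over a product of arbitrary closed convex cones computes the statistic exactly, and the longest chains of faces of these cones have lengths $h_1,\dots,h_r$, then $\sum_s h_s^{3/2}=\Omega(n^3)$. Hence every linear, second-order cone, exponential cone or semidefinite formulation has $\Omega(n^3)$ scalar variables. The bound is attained at every scale: for $1\le h\le n^2$, the least possible number of cones with $h_s\le h$ is $\Theta(n^3/h^{3/2})$. The same trade-off holds for the metric cone and the min-plus product. In contrast, a program of nearly quadratic size suffices for Euclidean data when a fixed additive error is allowed.

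## 1 Introduction

A natural way to test whether two random vectors are independent is to measure the Wasserstein distance from their joint distribution to the product of their marginals. Given a sample $(y_1,z_1),\dots,(y_n,z_n)$, write
$$a_{uv}=\|y_u-y_v\|,\qquad b_{uv}=\|z_u-z_v\|,\qquad D=(a,b)\in\mathbb R^{n(n-1)}.$$
The empirical distance is
$$W(D)=\min\Big\{\sum_{u,v,w=1}^n(a_{uw}+b_{vw})X_{uvw}\ \Big|\ X\ge0,\ \sum_wX_{uvw}=\frac1{n^2},\ \sum_{u,v}X_{uvw}=\frac1n\Big\}.\tag{1}$$

Xie, Luo and Huo (2023) reduce the defining linear program, which has $n^4$ variables, to problem (1). They then solve (1) in $\mathcal O(n^5)$ operations by a modified Hungarian algorithm. Problem (1) is still much larger than its input, and its objective involves only two-way margins of $X$. This suggests the following question.

> *Is there a convex program for the statistic that is substantially smaller than (1)?*

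To make the question precise, let $K_1,\dots,K_r$ be closed convex cones, let $L$ be an affine space, and put $\mathcal F=(K_1\times\dots\times K_r)\cap L$. Let $\Phi$ and $\varphi$ be affine maps with values in $\mathbb R^{n(n-1)}$ and $\mathbb R$. These objects may depend on $n$ in any way, but not on the sample. We consider the two forms
$$W(D)=\min\{\langle D,\Phi(\xi)\rangle+\varphi(\xi)\mid \xi\in\mathcal F\},\tag{2}$$
$$W(D)=\max\{\varphi(\xi)\mid \xi\in\mathcal F,\ \Phi(\xi)=D\},\tag{3}$$
where the optimum is attained. Problem (1) has the form (2). Its dual, whose variables are the labels of the Hungarian algorithm, has the form (3). We do not require a feasible point to encode a transport plan.

The *height* $h(K)$ of a cone is the largest $h$ for which $K$ has nonempty faces $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_h$. It is at most the dimension of $K$. A linear inequality has height 1, a second-order cone of any dimension has height at most 2, and a positive semidefinite block of order $h$ has height $h$. Free variables have height 0.

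**Theorem 1.** *Let $n\ge7$.*

*(i) Suppose that (2) holds for every sample with all $y_u,z_u$ in the Euclidean plane, or that (3) holds for every such sample. Then*
$$\sum_{s=1}^r h(K_s)^{3/2}\ \ge\ \frac{(n-3)^3}{4400}.$$

*(ii) For every integer $1\le g\le n$, there is a program (2), valid for all $D$, with $\lceil n/g\rceil^3$ cones of height at most $3g^2$.*

A semidefinite block of order $h$ contains $h(h+1)/2\ge h^{3/2}$ scalar variables. Thus problem (1) has optimal size, up to a constant factor, even among semidefinite programs with blocks of unrestricted order. A finite planar metric embeds isometrically in $\ell_1$, so the theorem also covers the $\ell_1$ norm when the dimension is unrestricted.

### 1.1 Related work

#### 1.1.1 Algorithms and compact formulations

For polynomially bounded integer costs, the flow algorithm of Chen et al. (2022) solves (1) in time $n^{3+o(1)}$, which is almost linear in its size. Structured costs often permit smaller programs. For histograms on an $n\times n$ grid, a separable cost reduces the number of arcs from $n^4$ to $\mathcal O(n^3)$ (Auricchio et al., 2018). The $\ell_1$ cost reduces it to $\mathcal O(n^2)$ (Ling and Okada, 2007).

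Evaluating the dual of (1) amounts to a min-plus matrix product. This product needs cubic straight-line programs over the min-plus semiring (Kerr, 1970), but it can now be computed in truly subcubic time (Alman and Vassilevska Williams, 2026). Theorem 1 makes no assumption about running times.

#### 1.1.2 Lower bounds for linear formulations

The study of the size of linear formulations goes back to Yannakakis (1991). Fiorini et al. (2013) show that the usual description of the assignment polytope is optimal. There the size is of the same order as the dimension. For problem (1), we know of no earlier bound beyond the dimension bound $\Omega(n^2)$, even for linear programs.

#### 1.1.3 Lower bounds for conic formulations

Gouveia, Parrilo and Thomas (2013) extend Yannakakis's framework to general cones. The closest precedent for our method is Saunderson (2020), who builds on Fawzi (2019) and Averkov (2019). He uses chains of faces and Ramsey's theorem to prove that certain non-polyhedral cones have no lift over any finite product of cones of small height. We adopt this measure of complexity, and our Proposition 1 is a variant of his face argument. In our setting lifts exist, and the task is to count the cones.

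Fawzi and Parrilo (2013) count semidefinite blocks of fixed order for the cut polytope. Bounds for unrestricted blocks appear in Lee, Raghavendra and Steurer (2015) and in the preprint arXiv:2612.35578. Those results give superpolynomial bounds for hard problems, whereas we need the exact exponent of a polynomial one.

The exponent $3/2$ comes from the Loomis–Whitney inequality, as it does in communication bounds for matrix multiplication (Irony, Toledo and Tiskin, 2004).

### 1.2 Our contributions

We determine the size of exact convex formulations of the statistic for every bound on the height of the cones. The proof has two parts. The first is a covering bound for the matrix of triangle inequalities versus cuts. It combines a random partial coloring with Shearer's inequality and loses only a constant factor. The second shows that a program which returns correct values on planar samples must contain that matrix. This needs an argument because planar samples have only $4n$ parameters. We also treat the metric cone, the min-plus product and additive approximation.

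### 1.3 Organization

Section 2 fixes the terminology, and Section 3 presents the covering bound. Section 4 applies it to the independence statistic, and Section 5 to two other problems. Section 6 discusses the limits of the results. The longer proofs are in the Appendix.

## 2 Preliminaries

**Definition 1 (Plan).** A plan is a map $\sigma:[n]^2\to[n]$ that takes each value exactly $n$ times. Its cost is the linear function
$$c_\sigma(D)=n^{-2}\sum_{u,v}\big(a_{u\,\sigma(u,v)}+b_{v\,\sigma(u,v)}\big),$$
where $a_{uu}=b_{uu}=0$.

Plans are the perfect pseudo-matchings of Xie, Luo and Huo (2023), and $W=\min_\sigma c_\sigma$ by integrality. A plan is optimal if, for some labels $\psi\in\mathbb R^n$, it sends every $(u,v)$ to a minimizer $w$ of $a_{uw}+b_{vw}+\psi_w$. Indeed, the labels add the same amount to every plan.

**Definition 2 (Planar vector and cut).** A vector $D$ is planar if it comes from a sample in the Euclidean plane. Points are allowed to coincide. For $A\subseteq[n]$, the cut $\delta(A)$ is the vector with entry 1 on the pairs separated by $A$ and entry 0 on the others.

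**Definition 3 (Triangle matrix).** Let $V_1,V_2,V_3$ be disjoint sets of size $q\ge2$ with union $V$. The rows of $M_q$ are the triples $t=(i,j,k)\in V_1\times V_2\times V_3$. Its columns are the nonconstant colorings $x\in\{0,1\}^V$. We set $M_q(t,x)=1$ if $x_i=x_j=x_k$, and $M_q(t,x)=0$ otherwise.

Every row and every column of $M_q$ contains a zero. Let $A_x$ consist of the elements of $V_1\cup V_2$ of color 1 and the elements of $V_3$ of color 0. For $d=\delta(A_x)$,
$$d_{ik}+d_{kj}-d_{ij}=2M_q(t,x).\tag{4}$$

## 3 A covering bound for products of cones

### 3.1 Review of rectangle covering

A linear program with $r$ inequalities yields a cover of the positive entries of its slack matrix by $r$ all-positive rectangles. For $M_q$, a routine count then suffices. If the triples of a rectangle involve $m$ elements, there are at most $(m/3)^3$ triples, and at most a fraction $2^{-2m/3}$ of all colorings make each of them monochromatic. So a rectangle has $\mathcal O(2^{3q})$ entries, and $\Omega(q^3)$ rectangles are needed.

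The entries for which a general cone is responsible need not form a rectangle. We therefore use a weaker notion.

### 3.2 Thin sets

**Definition 4 (Thin set).** A set of positive entries of a nonnegative matrix $M$ is $h$-thin if it does not contain $h+1$ entries $(\alpha_m,\beta_m)$ with $M(\alpha_m,\beta_{m'})=0$ for all $m\ne m'$.

This notion is unchanged by transposition, and an all-positive rectangle is 1-thin.

**Proposition 1.** *Let $\xi^\alpha$ be finitely many points of $\mathcal F=(K_1\times\dots\times K_r)\cap L$. Let $f_\beta$ be affine functions that are nonnegative on $\mathcal F$, each vanishing at some $\xi^\alpha$. Then the positive entries of $M(\alpha,\beta)=f_\beta(\xi^\alpha)$ are covered by sets $E_1,\dots,E_r$, where $E_s$ is $h(K_s)$-thin.*

### 3.3 The bound

**Theorem 2.** *If the positive entries of $M_q$ are covered by sets $E_1,\dots,E_r$, where $E_s$ is $h_s$-thin, then $\sum_s h_s^{3/2}\ge q^3/161$.*

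Here is the idea. Start from a coloring in which $i$ and $j$ have color 0 and $k$ has color 1. Recoloring $i$ and $j$ makes $(i,j,k)$ monochromatic. Doing this separately for different pairs $(i,j)$ produces a diagonal submatrix. Thus an $h$-thin set has small two-dimensional projections on average.

This alone is insufficient, because a thin set might serve very many triples on a small fraction of the colorings. We handle this by leaving a random third of the elements uncolored. A fraction $p$ of the colorings then becomes a fraction of at least $p^{2/3}$, which is exactly the power that the Loomis–Whitney inequality requires.

## 4 Application to the independence test

### 4.1 Plans that every formulation must contain

For $D=(a,b)$, put
$$\Delta_{uwv}=a_{uw}+a_{wv}-a_{uv},\qquad e_{vw}=b_{vw}-a_{vw}.$$
Let $\sigma_0(u,v)=v$. Sending $(u,v)$ to $w$ instead of $v$ changes its cost by $\Delta_{uwv}+e_{vw}$. Hence $\sigma_0$ is optimal whenever $a$ satisfies the triangle inequality and $e\ge0$. This is the contracting case studied by Nies, Staudt and Munk (2021).

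Let $q=\lfloor(n-1)/3\rfloor$. Choose $V_1,V_2,V_3$ inside $[n]$, and fix an index $o$ outside them. For $t=(i,j,k)$, define $\sigma_t$ from $\sigma_0$ by five reassignments:
$$(i,j)\mapsto k,\quad (k,j)\mapsto k,\quad (j,k)\mapsto j,\quad (o,k)\mapsto o,\quad (j,o)\mapsto j.$$
Each of $o,j,k$ gains as many atoms as it loses, so $\sigma_t$ is a plan. Its cost $c_t$ satisfies
$$n^2\big(c_t(D)-c_{\sigma_0}(D)\big)=\Delta_{ikj}+3e_{jk}+e_{oj}+e_{ok}.\tag{5}$$

The vector $D^x=(\delta(A_x),\delta(A_x))$ is planar, since it comes from a binary sample. It has $e=0$, so (4) and (5) give
$$c_t(D^x)-W(D^x)=2n^{-2}M_q(t,x).\tag{6}$$

Let $\Gamma_t$ be the convex hull of the planar vectors for which $\sigma_t$ is optimal. It is a convex cone.

**Proposition 2.** *For every $t$, there is a planar vector $D^t$ for which $\sigma_t$ is optimal and which is an interior point of $\Gamma_t$ in $\mathbb R^{n(n-1)}$.*

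### 4.2 Proof of Theorem 1

*Form (2).* Let $\xi^t$ be optimal for $D^t$, and consider the affine function
$$D\mapsto\langle D,\Phi(\xi^t)\rangle+\varphi(\xi^t)-c_t(D).$$
It is nonnegative at every planar vector for which $\sigma_t$ is optimal, and hence on $\Gamma_t$. It vanishes at the interior point $D^t$, so it vanishes identically.

The functions $f_x(\xi)=\langle D^x,\Phi(\xi)\rangle+\varphi(\xi)-W(D^x)$ are nonnegative on $\mathcal F$. By (6), $f_x(\xi^t)=2n^{-2}M_q(t,x)$.

*Form (3).* Let $\xi^x$ be optimal for $D^x$, and put $f_t(\xi)=c_t(\Phi(\xi))-\varphi(\xi)$. By (6), $f_t(\xi^x)=2n^{-2}M_q(t,x)$. We check that $f_t\ge0$ on $\mathcal F$.

Given $\xi\in\mathcal F$, write $D^t=\lambda\Phi(\xi)+(1-\lambda)D'$ with $0<\lambda<1$ and $D'\in\Gamma_t$. A convex combination of optimal solutions gives $\xi'\in\mathcal F$ with $\Phi(\xi')=D'$ and $f_t(\xi')=0$. The point $\lambda\xi+(1-\lambda)\xi'$ is feasible for $D^t$, so its objective value is at most $W(D^t)=c_t(D^t)$. This says that $\lambda f_t(\xi)\ge0$.

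In both cases, Proposition 1 and Theorem 2 give $\sum_s h(K_s)^{3/2}\ge q^3/161$. Since $q\ge(n-3)/3$, part (i) follows.

*Part (ii).* Partition $[n]$ into $\lceil n/g\rceil$ blocks of size at most $g$. For each ordered triple of blocks, take the cone formed by the three two-way margins of all nonnegative arrays on that triple. This cone is polyhedral and has dimension at most $3g^2$. The objective and the equations of (1) are linear in these margins. ∎

### 4.3 Approximate formulations

Theorem 1 concerns exact values, and this restriction cannot simply be dropped. For a probability measure $\lambda$ on $[n]^2$, let $W_\lambda$ be the value of (1) with $\lambda(u,v)$ in place of $1/n^2$.

**Proposition 3.** *For $0<\varepsilon\le1/2$, there is a measure $\lambda$, depending only on $n$ and $\varepsilon$, with $\mathcal O(n\varepsilon^{-4}\log n\log(1/\varepsilon))$ atoms and the following property. For every Euclidean sample of any dimension whose two components have diameter at most 1, $|W_\lambda(D)-W(D)|\le\varepsilon$.*

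For fixed $\varepsilon$, this is a linear program with $\mathcal O(n^2\log n)$ variables.

## 5 Application to the metric cone and the min-plus product

A *lift* of a set is a representation of it as an affine image of some $\mathcal F$. Consider the following two cones:

- the metric cone, consisting of all $d$ with $d_{ij}\le d_{ik}+d_{kj}$ for all $i,j,k\in[n]$;
- the hypograph of the min-plus product, consisting of all triples of $n\times n$ matrices with $C_{ij}\le\min_k(A_{ik}+B_{kj})$.

**Corollary 1.** *For $n\ge6$, every lift of either cone satisfies $\sum_s h(K_s)^{3/2}\ge\lfloor n/3\rfloor^3/161$. For $1\le h\le n^2$, the least number of cones of height at most $h$ in a lift is $\Theta(n^3/h^{3/2})$.*

*Proof.* Both cones contain the cuts $\delta(A_x)$, where in the second case we take all three matrices equal to the cut. Choose a preimage in $\mathcal F$ of each cut, and evaluate the triangle inequalities at these preimages. By (4), the resulting matrix is the transpose of $2M_{\lfloor n/3\rfloor}$. Proposition 1 and Theorem 2 give the lower bound.

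For the upper bound, group the defining inequalities by triples of blocks of size $g$. Each group involves $\mathcal O(g^2)$ variables and so defines a cone of height $\mathcal O(g^2)$. For bounded $h$, use the inequalities individually. ∎

## 6 Discussion

Problem (1) is an exact convex formulation of optimal order, and larger cones help by precisely the factor $h^{3/2}$. This is a statement about programs that are fixed before the sample is seen. It does not bound the running time of an algorithm, and it does not apply to a program whose structure is adapted to the data.

Three questions remain open.

1. Our proof uses two dimensions, and we do not know whether the bound holds for real-valued observations.
2. A single semidefinite block of order about $n^2$, which has about $n^4$ entries, is not excluded by Theorem 1.
3. We do not know at what accuracy the cubic size of Theorem 1 gives way to the nearly quadratic size of Proposition 3.

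## References

- J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- G. Auricchio, F. Bassetti, S. Gualandi and M. Veneroni. Computing Kantorovich–Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. *NeurIPS*, 2018.
- G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 2019.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.
- *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578.
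- H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 2019.
- H. Fawzi and P. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.
- S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.*, 2013.
- J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- D. Irony, S. Toledo and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.*, 2004.
- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- L. Kerr. *The effect of algebraic structure on the computational complexity of matrix multiplication.* PhD thesis, Cornell University, 1970.
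- J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- H. Ling and K. Okada. An efficient earth mover's distance algorithm for robust histogram comparison. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2007.
- T. Nies, T. Staudt and A. Munk. Transport dependency: optimal transport based dependency measures. arXiv:2105.02073, 2021.
- J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 2020.
- Y. Xie, Y. Luo and X. Huo. Solving a special type of optimal transport problem by a modified Hungarian algorithm. *Transactions on Machine Learning Research*, 2023.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 1991.

## A Appendix

### A.1 Proof of Proposition 1

For each $\beta$, let $\bar\xi^\beta$ be the average of the points $\xi^\alpha$ at which $f_\beta$ vanishes. Let $F_s^\beta$ be the smallest face of $K_s$ containing the component $\bar\xi_s^\beta$. This face contains $\bar\xi_s^\beta$ in its relative interior, and it contains $\xi_s^\alpha$ whenever $M(\alpha,\beta)=0$. Hence
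$$E_s=\{(\alpha,\beta)\mid \xi_s^\alpha\notin F_s^\beta\}$$
is a set of positive entries.

Suppose that $(\alpha,\beta)$ lies in no $E_s$. Then $\bar\xi^\beta+\lambda(\bar\xi^\beta-\xi^\alpha)\in\mathcal F$ for small $\lambda>0$. The value of $f_\beta$ at this point is $-\lambda M(\alpha,\beta)$, so $M(\alpha,\beta)=0$. Thus the sets $E_s$ cover the positive entries.

Now let $(\alpha_1,\beta_1),\dots,(\alpha_l,\beta_l)\in E_s$ satisfy $M(\alpha_m,\beta_{m'})=0$ for $m\ne m'$. Let $G_m$ be the smallest face of $K_s$ containing $0,\xi_s^{\alpha_1},\dots,\xi_s^{\alpha_m}$. Every nonempty face of a cone contains 0, so $G_{m-1}\subseteq F_s^{\beta_m}$. Since $\xi_s^{\alpha_m}\notin F_s^{\beta_m}$, we obtain $G_0\subsetneq\dots\subsetneq G_l$. Therefore $l\le h(K_s)$. ∎

### A.2 Proof of Theorem 2

We use the following form of Shearer's inequality (Chung et al., 1986).

**Lemma 1.** *Let $\mathcal X\subseteq\{0,1\}^U$ have density $p$, and let $\chi$ be uniform on $\{0,1,*\}^U$. With probability at least $p^{2/3}$, some element of $\mathcal X$ agrees with $\chi$ at all positions where $\chi\ne*$.*

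*Proof.* Assume $p>0$. Let $T$ be the set of positions where $\chi\ne*$, and let $\mathcal X_T$ be the projection of $\mathcal X$ to $T$. If $X$ is uniform on $\mathcal X$ and $H$ denotes entropy in bits, then
$$\log_2|\mathcal X_T|\ge H(X_T)\ge\sum_{u\in T}H(X_u\mid X_{<u}).$$
Each position lies in $T$ with probability $2/3$. Thus $\mathbb E\log_2|\mathcal X_T|\ge\frac23\log_2|\mathcal X|$ and $\mathbb E|T|=\frac23|U|$. The required probability is $\mathbb E[\,|\mathcal X_T|/2^{|T|}]$, and Jensen's inequality completes the proof. ∎

Fix an $h$-thin set $E$. For each triple $t$, let $p(t)$ be the fraction of the $2^{3q-3}$ colorings equal to 1 on $t$ for which $(t,x)\in E$. Put $\alpha_{ij}=\max_kp(i,j,k)^{2/3}$. We claim that
$$\sum_{i,j}\alpha_{ij}\le27h.\tag{7}$$

For each pair $(i,j)$, choose a maximizing $k$ and write $t_{ij}=(i,j,k)$. Draw $\chi$ uniformly from $\{0,1,*\}^V$. Call $(i,j)$ *good* if both of the following hold:

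1. $(\chi_i,\chi_j,\chi_k)=(0,0,1)$.
2. There is a coloring $x^{ij}$ with $(t_{ij},x^{ij})\in E$ that equals 1 on $t_{ij}$ and agrees with $\chi$ at every position outside $t_{ij}$ where $\chi\ne*$.

These events depend on disjoint coordinates of $\chi$. By Lemma 1, $(i,j)$ is good with probability at least $\alpha_{ij}/27$.

Let $(i,j)\ne(i',j')$ be good, with $t_{i'j'}=(i',j',k')$. The coloring $x^{ij}$ gives $k'$ the color 1, because either $k'=k$ or it agrees with $\chi$ at $k'$. At least one of $i',j'$ lies outside $t_{ij}$, and $x^{ij}$ gives that element the color 0. Hence $M_q(t_{i'j'},x^{ij})=0$. Since $E$ is $h$-thin, there are at most $h$ good pairs for every $\chi$. Taking expectations proves (7).

By symmetry, (7) also holds for $\beta_{jk}=\max_ip(i,j,k)^{2/3}$ and $\gamma_{ik}=\max_jp(i,j,k)^{2/3}$. Moreover, $p(i,j,k)^2\le\alpha_{ij}\beta_{jk}\gamma_{ik}$. Two applications of the Cauchy–Schwarz inequality give the Loomis–Whitney bound
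$$\sum_tp(t)\le\sum_{i,j,k}\sqrt{\alpha_{ij}\beta_{jk}\gamma_{ik}}\le\Big(\sum\alpha_{ij}\sum\beta_{jk}\sum\gamma_{ik}\Big)^{1/2}\le(27h)^{3/2}.$$

Apply this to each $E_s$, with corresponding fractions $p_s(t)$. Only one coloring equal to 1 on $t$ is constant. The covering property therefore gives $\sum_sp_s(t)\ge1-2^{3-3q}\ge7/8$ for every $t$. Summing over $t$ yields $\frac78q^3\le27^{3/2}\sum_sh_s^{3/2}$, which implies the theorem. ∎

### A.3 Proof of Proposition 2

**Lemma 2.** *Assign real weights to the pairs of a finite planar set. Suppose that, for every line avoiding the set, the pairs it separates have total weight zero. Let $P_1,\dots,P_m$ be all the points of the set on some line, in order. Then for each $1\le l<m$, the pairs between $\{P_1,\dots,P_l\}$ and $\{P_{l+1},\dots,P_m\}$ have total weight zero.*

*Proof.* Four small perturbations of the line put the two groups on the sides $(+,-)$, $(-,+)$, $(+,+)$ and $(-,-)$, and leave all other points on their original sides. Add the separated weights for the first two lines and subtract those for the last two. Pairs between the groups are counted twice, and all other pairs cancel. ∎

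In particular, if no three points are collinear, then all weights are zero. By duality, the cuts made by lines then span the space of all vectors indexed by pairs.

Fix $t=(i,j,k)$, and put
$$S=\{o,j,k\},\qquad \tau(D)=(\Delta_{ikj},e_{jk},e_{oj},e_{ok}),\qquad N=\ker\tau.$$
Let $\Gamma^0$ be the convex cone generated by the planar vectors in $N$ with $e\ge0$. For such vectors $\sigma_0$ is optimal, and by (5) so is $\sigma_t$. Thus $\Gamma^0\subseteq\Gamma_t$.

**Step 1: a degenerate sample.** Choose distinct points $y_1,\dots,y_n$ with $y_o=0$, with $y_k$ strictly between $y_i$ and $y_j$, and with no other collinear triple. For $u\notin S$, choose distinct nonzero points $\zeta_u$ such that $\{0\}\cup\{\zeta_u\}$ has no collinear triple and no $\zeta_u$ is parallel to a difference of two $y$-points. Put
$$z_u=y_u\quad(u\in S),\qquad z_u=R\zeta_u\quad(u\notin S).$$
Let $D^*$ be the distance vector of this sample, and let $Z$ be the set of all $2n-3$ points.

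For large $R$, the only collinear triple in $Z$ is $y_i,y_k,y_j$, and $e_{uv}>0$ for all distinct $u,v$ not both in $S$. In particular, $D^*\in\Gamma^0$.

**Step 2: for large $R$, the vector $D^*$ is interior to $\Gamma^0$ relative to $N$.** By the supporting hyperplane theorem, it suffices to prove the following. Every linear functional $\omega$ with $\omega\ge0$ on $\Gamma^0$ and $\omega(D^*)=0$ vanishes on $N$.

We use the Crofton measure on lines, under which the lines separating two points have measure equal to their distance. It gives positive measure to nonempty open sets of lines, and it is multiplied by $R$ under dilation by $R$.

For a line $\ell$ avoiding $Z$, let $A_\ell$ and $B_\ell$ be the indices of the $y$-points and of the $z$-points that it separates from the origin. Put $\omega_\ell=\omega(\delta(A_\ell),\delta(B_\ell))$. Then
$$\int\omega_\ell\,d\ell=\omega(D^*)=0.\tag{8}$$

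If $B\cap S=\emptyset$, then $(0,\delta(B))\in\Gamma^0$, and so $\omega(0,\delta(B))\ge0$. Let $\mu$ be the largest of these numbers. We first show that
$$\omega_\ell\ge-n\mu\quad\text{for every }\ell.\tag{9}$$

To see this, form a sample on the real line. Let $y'$ be the indicator of $A_\ell$, and let $z'_u=y'_u$ for $u\in S$. For the remaining indices, place the $z'_u$ with $u\in B_\ell$ at $2,3,\dots$, and the others at $-1,-2,\dots$.

This sample has $e\ge0$, with equality on the pairs inside $S$. It also has $\Delta_{ikj}=0$, since no line separates $y_k$ from both $y_i$ and $y_j$. So its distance vector lies in $\Gamma^0$. Since $A_\ell\cap S=B_\ell\cap S$, splitting the real line into unit intervals writes this vector as $(\delta(A_\ell),\delta(B_\ell))$ plus $n-3$ vectors $(0,\delta(B))$ with $B\cap S=\emptyset$. This proves (9).

Next we show that $\mu=0$. Let $C$ be the measure of the lines that meet the convex hull of the $y$-points. It does not depend on $R$. Every other line has $A_\ell=\emptyset$ and $B_\ell\cap S=\emptyset$, and hence $\omega_\ell\ge0$.

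Let $\mathcal B$ be the family of nonempty index sets that a line can separate from the origin in the configuration $\{0\}\cup\{\zeta_u\}$. Each member of $\mathcal B$ is cut off by a set of lines of measure at least some $c>0$. Apply Lemma 2 to this configuration, with the origin representing all of $S$. It shows that every $\delta(B)$ with $B\cap S=\emptyset$ is a linear combination of the cuts from $\mathcal B$. Hence some $B\in\mathcal B$ has $\omega(0,\delta(B))\ge c'\mu$. The constants $c,c'>0$ depend only on the $\zeta_u$.

The lines that miss the convex hull and have $B_\ell=B$ have measure at least $cR-C$. By (8) and (9),
$$0\ge\big((cR-C)c'-Cn\big)\mu.$$
Fix $R$ so large that the coefficient of $\mu$ is positive. This choice does not depend on $\omega$, and it forces $\mu=0$.

Now $\omega_\ell$ is nonnegative, is locally constant, and has integral zero. It therefore vanishes for every line avoiding $Z$. Regard the coefficients of $\omega$ as weights on the pairs of $Z$. A pair inside $S$ receives the sum of its $a$- and $b$-coefficients, and a pair $y_u,z_v$ with $u,v\notin S$ receives zero.

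By Lemma 2, all weights vanish except possibly those of $y_iy_k$, $y_ky_j$ and $y_iy_j$, which equal $\kappa,\kappa,-\kappa$ for some $\kappa$. For $D\in N$, the vectors $a$ and $b$ agree inside $S$. Hence $\omega(D)=\kappa\Delta_{ikj}=0$, as required.

**Step 3: perturbation.** Consider the open cone
$$O=\{(\theta,-\eta,\eta_1,\eta_2)\mid 0<\theta<\eta/3,\ |\eta_1|<\eta/3,\ |\eta_2|<\eta/3\}.$$
For each small $\rho\in O$, there is a planar vector $D_\rho$ with $\tau(D_\rho)=\rho$, and $D_\rho\to D^*$ as $\rho\to0$. To construct it, move $y_i$ perpendicularly off the line through $y_j,y_k$ until $\Delta_{ikj}=\theta$. Then adjust the three sides of the nondegenerate triangle $z_o,z_j,z_k$.

We claim that $\sigma_t$ is optimal for $D_\rho$ when $\rho$ is small. Use the labels $\psi_o=\eta/3$ and $\psi_k=2\eta/3$, with all other labels zero. Sending $(u,v)$ to $w\ne v$ instead of $v$ changes the labeled cost by
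$$\Delta_{uwv}+e_{vw}+\psi_w-\psi_v.$$
At $D^*$, with zero labels, this is positive unless $v,w\in S$ and either $u=w$ or $(u,w,v)=(i,k,j)$. By continuity, only these seven moves need to be checked.

| Move | Change in labeled cost | Sign |
|---|---|---|
| $(i,j)\mapsto k$ | $\theta-\eta/3$ | negative |
| $(k,j)\mapsto k$ | $-\eta/3$ | negative |
| $(j,k)\mapsto j$ | $-5\eta/3$ | negative |
| $(o,k)\mapsto o$ | $\eta_2-\eta/3$ | negative |
| $(j,o)\mapsto j$ | $\eta_1-\eta/3$ | negative |
| $(k,o)\mapsto k$ | $\eta_2+\eta/3$ | positive |
| $(o,j)\mapsto o$ | $\eta_1+\eta/3$ | positive |

The seven atoms are distinct, and the negative moves are exactly those defining $\sigma_t$. This proves the claim, so $D_\rho\in\Gamma_t$.

Finally, fix a sufficiently small $\rho_0\in O$, and set $D^t=D_{\rho_0}$. For any vector $D$ close enough to $D^t$, the point $\rho=2\tau(D)$ is a small element of $O$. Write
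$$D=\tfrac12D_\rho+\big(D-\tfrac12D_\rho\big).$$
The first term lies in $\Gamma_t$. The second lies in $N$ and is close to $D^*/2$, so it lies in $\Gamma^0$ by Step 2. Hence $D\in\Gamma_t$, and $D^t$ is an interior point. ∎

### A.4 Proof of Proposition 3

All costs lie in $[0,2]$. Duality therefore gives, for every $\lambda$,
$$W_\lambda(D)=\max_{\psi\in[0,2]^n}\Big\{\mathbb E_{(u,v)\sim\lambda}\min_w(a_{uw}+b_{vw}+\psi_w)-\frac1n\sum_w\psi_w\Big\}.$$
The expression in braces is $\mathcal O(1)$-Lipschitz in $(D,\psi)$ for the maximum norm.

By Johnson and Lindenstrauss (1984), any $n$ Euclidean points embed in dimension $\mathcal O(\varepsilon^{-2}\log n)$ with distances preserved within a factor $1\pm\varepsilon$. Round the embedded points to an $\varepsilon$-net of a ball of radius 2, and round $\psi$ to multiples of $\varepsilon$. This gives an $\mathcal O(\varepsilon)$-net of the possible pairs $(D,\psi)$ whose cardinality has logarithm
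$$\Lambda=\mathcal O\big(n\varepsilon^{-2}\log n\log(1/\varepsilon)\big).$$

Let $\lambda$ be the empirical measure of $\mathcal O(\Lambda/\varepsilon^2)$ independent uniform pairs from $[n]^2$. By Hoeffding's inequality and a union bound, with positive probability the expectation under $\lambda$ is within $\varepsilon$ of the uniform expectation at every point of the net. For such a $\lambda$, the error is $\mathcal O(\varepsilon)$ for all admissible $D$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
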